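# Removing the Loss of Accuracy in the BOXSTEP Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOXSTEP method maximizes a concave function over a convex set by solving local problems over boxes, each to a tolerance $\varepsilon$. Its convergence theorem guarantees a $2\varepsilon/\lambda$-optimal solution, where $\lambda\le1$ is the relative size of the box. Suppose that the local solver also reports dual prices for the box constraints, as outer approximation does. We show that a different placement of the boxes then gives an $\varepsilon$-optimal solution after $\lceil1/\lambda^2\rceil$ boxes.

Our lower bounds are worst cases over all dimensions, for boxes with feasible centers, with $\lambda$ measured against a bound on the initial distance to an optimum. In this setting the count is exactly optimal, and without prices the factor $1/\lambda$ is unavoidable. We determine the best accuracy for every smaller budget, to within a factor of two in the number of boxes, and the exact limiting accuracy of every schedule of sizes and tolerances. Finally, on a fixed compact region, the number of priced boxes needed is at most of the order of the squared logarithm of a packing number.

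## Contents

1. Introduction
2. The BOXSTEP Method with prices
3. Implementation: obtaining the prices from outer approximation
4. Application: the best accuracy for a given number of boxes
5. Application: varying sizes and tolerances
6. Application: a fixed feasible region
7. Conclusion

## 1. Introduction

This paper shows that a concave program can be solved box by box to the same accuracy as its local problems. The idea is easy to describe. Suppose that a concave function $v$ has been maximized, to within $\varepsilon$, over the part of a convex set $Y$ lying in a box of half-width $\beta$. If $v$ is nearly flat there, the point obtained says nothing about where to go next. The dual prices of the faces of the box say more. They define a half-space, containing the whole box, in which no feasible point improves on the local solution by more than $\varepsilon$. We let these prices move the box.

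The BOXSTEP method of Hogan, Marsten and Blankenship [10] centers each box at the last local solution. For compact $Y$ of Euclidean diameter $\delta$, their theorem gives finite termination with a $2\varepsilon/\lambda$-optimal solution, where $\lambda=\min\{\beta/\delta,1\}$. Small boxes, which make the local problems easy, therefore magnify the error.

We keep their local problems and tolerance, but require the prices and change the placement rule. The error then falls to $\varepsilon$ within $\lceil1/\lambda^2\rceil$ boxes. With $2T$ boxes, where $T<1/\lambda^2$, it falls to $\varepsilon/(\lambda\sqrt T)$ plus an exponentially damped remnant of the initial gap. In high dimension, no method with $T$ feasibly centered boxes can guarantee more. The implementation in [10] already computes the prices, and we prove that they cannot be dispensed with.

Optimization over a sequence of balls has been studied extensively since [10]. For exact solutions over Euclidean balls, Gruntkowska, Li, Rane and Richtárik [8] prove termination in $\lceil1/\lambda^2\rceil$ steps. Richtárik and Li [15] sharpen the rates and show that this count is asymptotically sharp for that iteration. Linear convergence of exact steps in other norms is proved in [9].

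Carmon et al. [4] show that acceleration needs about $\lambda^{-2/3}$ balls, up to logarithms, and prove a lower bound of that order. The logarithms are reduced in [3]. Inexact solutions are admitted in [1, 4], where the error is the distance to an exact local optimizer, and in [5], where the local problems are regularized and the tolerance depends on the regularization. We know of no earlier result that determines the accuracy attainable from a prescribed tolerance in the local objective value. There are analogues for other kinds of error: Kiwiel's bundle method [11] asymptotically attains the accuracy of its function evaluations, and Devolder, Glineur and Nesterov [6] trade speed against error accumulation for inexact gradients.

Several of our tools are borrowed. Using an inexact subproblem to produce a separating hyperplane follows Solodov and Svaiter [16], and counting cuts with a margin is the perceptron argument [14]. Our two sequences and potential function follow Monteiro and Svaiter [12], with the damping of the weights introduced in [3]. The hard problems hide their coordinates in the manner of Nemirovski and Yudin [13].

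Section 2 states the method and proves the main theorem. Section 3 explains where the prices come from. Section 4 gives the matching lower bounds. Section 5 allows the size and tolerance to change at every step, a possibility raised at the end of [10]. Section 6 adapts the count to the shape of $Y$, and section 7 lists what remains open.

## 2. The BOXSTEP Method with prices

Consider the problem

$$(P)\qquad v^*=\max_{y\in Y}v(y),$$

where $Y\subseteq\mathbb R^n$ is closed and convex, $v:Y\to\mathbb R$ is concave and upper semi-continuous, and the maximum is attained at some $y^*$. This includes the compact case of [10]. For a center $x\in Y$ and $\beta>0$, the local problem is

$$P(x;\beta)\qquad \max_{y\in Y}v(y)\quad\text{s.t.}\quad\|y-x\|_\infty\le\beta .$$

A *priced solution with tolerance* $\varepsilon\ge0$ is a feasible point $w$ of $P(x;\beta)$, its value $v(w)$, and a vector $g$ such that

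$$v(y)\le v(w)+\varepsilon+g\cdot(y-x)-\beta\|g\|_1\qquad\text{for all }y\in Y.\tag{2.1}$$

Within the box $g\cdot(y-x)\le\beta\|g\|_1$, so $w$ is $\varepsilon$-optimal for the local problem.

Conversely, every $\varepsilon$-optimal $w$ has such prices. The optimal value $\varphi(x')$ over a box centered at $x'$ is concave in $x'$ and finite near $x$. Let $g$ be a supergradient of $\varphi$ at $x$. For $y\in Y$ and $x'=y-\beta\operatorname{sign}(g)$ we have $v(y)\le\varphi(x')\le\varphi(x)+g\cdot(x'-x)$, which gives (2.1).

The method keeps an incumbent $y^t$ and a second point $z^t$ that is driven by the prices. Box $t$ has half-width $\beta_t$, tolerance $\varepsilon_t$ and a weight $\tau_t\in(0,1]$. Write $\gamma_t=\beta_t/\tau_t$, and let $\Pi_Y$ denote Euclidean projection onto $Y$.

**BOXSTEP Method with prices**

**Step 1:** Choose $y^1\in Y$, $A_1>0$ and a number of boxes $N$. Set $z^1=y^1$ and $t=1$.

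**Step 2:** Put $x^t=(1-\tau_t)y^t+\tau_tz^t$. Obtain a priced solution $(w^t,g^t)$ of $P(x^t;\beta_t)$ with tolerance $\varepsilon_t$. Let $y^{t+1}$ be the better of $y^t$ and $w^t$. If $g^t=0$, return $y^{t+1}$.

**Step 3:** Set
$$a_t=\min\Big\{\frac{\gamma_t}{\|g^t\|_1},\ \frac{\tau_tA_t}{1-\tau_t}\Big\},\qquad A_{t+1}=A_t+a_t,\qquad z^{t+1}=\Pi_Y(z^t+a_tg^t),$$
where the second entry of the minimum is $+\infty$ if $\tau_t=1$. If $t=N$, return $y^{N+1}$. Otherwise increase $t$ by one and repeat Step 2.

Let $R$ and $\Delta$ be positive numbers with

$$\|y^*-y^1\|_2\le R,\qquad v^*-v(y^1)\le\Delta.\tag{2.2}$$

When all boxes have half-width $\beta$, we take $R\ge\beta$ and put $\lambda=\beta/R$. For compact $Y$, the choice $R=\max\{\delta,\beta\}$ gives the $\lambda$ of [10]. A good starting point allows a larger $\lambda$.

**Theorem 1:** *Let $\beta_t=\beta$, $\varepsilon_t=\varepsilon$ and $\tau_t=\tau$ for all $t$, and put $K=\lceil\tau^2/\lambda^2\rceil$.*

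*(a) If $\tau=1$ and $N=K$, the method returns an $\varepsilon$-optimal solution of $(P)$.*

*(b) If $\tau<1$, let $U>0$ satisfy $U\ge v^*-v(y^1)-\varepsilon/\tau$, and take $A_1=\beta^2/(2\tau^3U)$. With $N=K+m$, $m\ge0$, the method returns a point $y$ with*
$$v^*-v(y)\le\varepsilon/\tau+(1-\tau)^mU.$$

**Proof:** We begin with two inequalities. For later use we derive them with parameters that may depend on $t$. Let $\eta$ satisfy $\varepsilon_t\le\eta\tau_t$ for all $t$, and put $e_t=v^*-v(y^t)-\eta$. If some $g^t=0$, then (2.1) shows that the returned point is $\eta$-optimal. Assume therefore that all prices are nonzero.

Fix $t$ and omit it from $\tau,\gamma,a,g$. Put $G=\|g\|_1$ and
$$M=g\cdot(y^*-z^t)-\gamma G.$$
Apply (2.1) at $y=(1-\tau)y^t+\tau y^*$, for which $y-x^t=\tau(y^*-z^t)$. By concavity,
$$(1-\tau)v(y^t)+\tau v^*\le v(w^t)+\varepsilon_t+\tau M.$$
Consequently
$$e_{t+1}\le(1-\tau)e_t+\tau M\qquad\text{and}\qquad e_{t+1}\le e_t.$$
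Multiply the first inequality by $a/\tau$ and the second by $A_t-a(1-\tau)/\tau$, which is nonnegative by Step 3. Their sum is
$$A_{t+1}e_{t+1}\le A_te_t+aM.$$
Since projection is nonexpansive and $\|g\|_2\le G$,
$$\|z^{t+1}-y^*\|_2^2\le\|z^t-y^*\|_2^2-2a(M+\gamma G)+a^2G^2.$$
Thus $\Psi_t=2A_te_t+\|z^t-y^*\|_2^2$ satisfies
$$\Psi_{t+1}\le\Psi_t-aG(2\gamma-aG).$$

Call the step *long* if $aG=\gamma$, and let $L$ be the set of long steps. A long step lowers $\Psi$ by at least $\gamma^2$. Any other step has $aG<\gamma$, so it does not raise $\Psi$, and it has $A_{t+1}=A_t/(1-\tau)$. Hence

$$2A_{N+1}e_{N+1}\le2A_1e_1+R^2-\sum_{t\in L}\gamma_t^2,\tag{2.3}$$

$$A_{N+1}\ge A_1\prod_{t\notin L}(1-\tau_t)^{-1}.\tag{2.4}$$

Now take constant parameters and $\eta=\varepsilon/\tau$. The definition of $K$ gives $R^2\le K\gamma^2$.

In case (a) every step is long, so (2.3) yields $(A_1+\sum_ta_t)e_{N+1}\le A_1e_1$. The points and the positive numbers $a_t$ do not depend on $A_1$. Letting $A_1\to0$ gives $e_{N+1}\le0$.

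In case (b) let $k=|L|$. Since $\gamma^2=2\tau A_1U$ and $e_1\le U$, (2.3) yields
$$A_{N+1}e_{N+1}\le A_1U\big(1+\tau(K-k)\big)\le A_1U(1-\tau)^{k-K}.$$
Here we used Bernoulli's inequality $1+\tau j\le(1-\tau)^{-j}$, valid for every integer $j$. By (2.4), $A_{N+1}\ge A_1(1-\tau)^{k-N}$. Therefore $e_{N+1}\le U(1-\tau)^{N-K}$. Q.E.D.

In particular, for $\varepsilon>0$ and any $\tau\in[\lambda,1)$, the choice $U=\Delta$ gives a $2\varepsilon/\tau$-optimal solution after
$$\lceil\tau^2/\lambda^2\rceil+\big\lceil\tau^{-1}\ln\max\{1,\tau\Delta/\varepsilon\}\big\rceil$$
boxes. The accuracy of [10] is the endpoint $\tau=\lambda$.

A bound on the initial gap need not be known in advance. The first box is centered at $y^1$ and contains $(1-\lambda)y^1+\lambda y^*$. Hence $v^*-v(y^1)\le(v(w^1)-v(y^1)+\varepsilon)/\lambda$, and this bound is available before $A_1$ is first used.

## 3. Implementation: obtaining the prices from outer approximation

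In [10, section 3] the local problem is solved through linear programs of the form

$$\max\ \sigma\quad\text{s.t.}\quad\sigma\le f^k+c^k\cdot y,\qquad p^j+q^j\cdot y\ge0,\qquad\|y-x\|_\infty\le\beta.\tag{3.1}$$

Here $k$ ranges over finitely many linear supports of $v$, and $j$ over finitely many inequalities valid on $Y$. The procedure stops when an optimal pair $(w,\bar\sigma)$ has $w\in Y$ and $\bar\sigma\le v(w)+\varepsilon$.

Let $\alpha_k\ge0$ and $\mu_j\ge0$ be optimal multipliers of the first two groups of constraints, so that $\sum_k\alpha_k=1$. Define
$$\ell(y)=\sum_k\alpha_k(f^k+c^k\cdot y)+\sum_j\mu_j(p^j+q^j\cdot y),$$
and let $g$ be the gradient of $\ell$. Then $v\le\ell$ on $Y$. By linear programming duality, $\bar\sigma$ is the maximum of $\ell$ over the box, namely $\ell(x)+\beta\|g\|_1$. Thus
$$v(y)\le\bar\sigma+g\cdot(y-x)-\beta\|g\|_1\qquad(y\in Y),$$
and (2.1) follows. The entries of $g$ are the differences between the multipliers of the upper and lower bounds on $y$. They cost no additional evaluation of $v$.

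If $Y$ is known only through its cuts, the projection in Step 3 may be omitted. A center may then lie outside $Y$, but the derivation above is unchanged unless (3.1) becomes infeasible. In that event Farkas' lemma supplies $g\ne0$ with $g\cdot(y-x^t)>\beta_t\|g\|_1$ on $Y$, so that $M>0$. Leave $y^t$ and $A_t$ unchanged and add $\gamma_tg/\|g\|_1$ to $z^t$. This lowers $\Psi$ by at least $\gamma_t^2$, so it counts as a long step and Theorem 1 still holds.

## 4. Application: the best accuracy for a given number of boxes

Fix $R$, $\Delta$ and a schedule $(\beta_t,\varepsilon_t)$, $t=1,\dots,T$. A *method* is given these data together with $Y$, $y^1$ and $v(y^1)$. It chooses $T$ centers in $Y$, adaptively and possibly at random, and receives a priced solution for each. It learns nothing else about $v$. It then returns any point of $Y$.

The *error* of a method is the supremum of its expected optimality gap over all dimensions, all problems satisfying (2.2), and all valid local solvers. Let $E(T)$ be the infimum of the error over all methods.

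**Theorem 2:** *Let $\beta_t=\beta\le R$ and $\varepsilon_t=\varepsilon$. For $T\ge1$ put $\tau=\min\{1,\lambda\sqrt T\}$ and*
$$W(T)=\min\Big\{\Delta,\ \frac\varepsilon\tau+(1-\tau)^T\Big(\Delta-\frac\varepsilon\tau\Big)\Big\}.$$

*(a) $E(2T)\le W(T)\le E(T)$.*

*(b) If $\varepsilon<\Delta$, then $E(T)=\varepsilon$ for $T\ge1/\lambda^2$, and $E(T)>\varepsilon$ for $T<1/\lambda^2$.*

*(c) If the solver reports only an $\varepsilon$-optimal point and its value, then for every $T$ every method has error at least $\min\{\Delta,\varepsilon/\lambda\}$.*

The lower bound rests on a construction that works for any schedule. Write $s_+=\max\{s,0\}$.

**Lemma 1:** *Let $0<h_0\le\Delta$, and let $\gamma_1,\dots,\gamma_T$ be positive numbers with $\sum_t\gamma_t^2<R^2$. Define*
$$h_t=\min\{h_{t-1},\ (1-\beta_t/\gamma_t)_+h_{t-1}+\varepsilon_t\}.\tag{4.1}$$
*Then $E(T)\ge h_T$.*

**Proof:** Choose $\gamma_{T+1}>0$ so that $\sum_{t\le T+1}\gamma_t^2=R^2$. Fix $\kappa>0$ smaller than $\gamma_{T+1}$ and every $\beta_t$. Within this proof, define $h_t$ by (4.1) with $\beta_t+\kappa$ in place of $\beta_t$. The original values are recovered as $\kappa\to0$.

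Let $Y=\{y\in\mathbb R^n:y\ge0,\ \|y\|_2\le R\}$ and $y^1=0$. Draw $i_1,\dots,i_{T+1}$ independently and uniformly from $\{1,\dots,n\}$, and set
$$f_t(y)=h_{t-1}(1-y_{i_t}/\gamma_t),\qquad F_t=\max\{0,f_1,\dots,f_t\},\qquad v=-F_{T+1}.$$
Some point of $Y$ has $y_{i_t}\ge\gamma_t$ for all $t$. Hence $v^*=0$, while $v(0)=-h_0$, and (2.2) holds.

We define a *tentative answer* to call $t$ with center $x$. Let $w$ minimize $F_t$ over the feasible part of the box, with
$$w_i=(x_i-\beta_t)_+\qquad\text{for }i\notin\{i_1,\dots,i_t\}.$$
Such a minimizer exists, since lowering these coordinates preserves feasibility and does not change $F_t$. Let $g$ be prices for $w$, with tolerance zero, for the objective $-F_t$. Report the value $-\max\{F_t(w),h_t\}$. Fix these selections so that they depend only on $x$ and $i_1,\dots,i_t$.

Run a given method against the tentative answers, extending it arbitrarily to inconsistent answers. Let $x^1,\dots,x^T$ be its centers and $x^{T+1}$ its output. Then $x^t$ is independent of $i_s$ for $s\ge t$. Moreover, a point of $Y$ has at most $R^2/\kappa^2$ coordinates exceeding $\kappa$. Therefore, except with probability at most $(T+1)^2(1+R^2/\kappa^2)/n$,

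$$\text{the indices are distinct, and }x^t_{i_s}\le\kappa\text{ whenever }t\le s.\tag{4.2}$$

Suppose that (4.2) holds. On box $t$ we have $y_{i_t}\le\beta_t+\kappa$, so $F_t\ge h_t-\varepsilon_t$ there. For $s>t$ we have $f_s\le h_t$ throughout $Y$. Also $w_{i_{t+1}}=0$, so $f_{t+1}(w)=h_t$. It follows that
$$v(w)=-\max\{F_t(w),h_t\}\ge-F_t(w)-\varepsilon_t.$$
The reported value is thus correct. Since $v\le-F_t$ on $Y$, the prices for $-F_t$ satisfy (2.1) for $v$ with tolerance $\varepsilon_t$. All the tentative answers are therefore valid. The gap at the output is at least
$$f_{T+1}(x^{T+1})\ge h_T(1-\kappa/\gamma_{T+1}).$$

Let the actual solver give the tentative answer whenever it is valid, and an exact priced solution otherwise. Under (4.2) the actual run coincides with the one just analyzed. Some fixed choice of indices gives an expected gap at least as large as the average over all choices. Letting $n\to\infty$ and then $\kappa\to0$ proves the lemma. Q.E.D.

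**Proof of Theorem 2:** Apply Lemma 1 with $h_0=\Delta$ and with equal $\gamma_t$ increasing to $R/\sqrt T$. In the limit (4.1) becomes
$$h_t=\min\{h_{t-1},(1-\tau)h_{t-1}+\varepsilon\},$$
whose solution has $h_T=W(T)$. Thus $E(T)\ge W(T)$.

If $\Delta\le\varepsilon/\tau$, then $W(T)=\Delta$, which is achieved by returning $y^1$. Otherwise use Theorem 1(a) if $\tau=1$, and Theorem 1(b) with $U=\Delta-\varepsilon/\tau$ and $K=m=T$ if $\tau<1$. This proves (a).

For (b), note that $W(T)>\varepsilon$ when $\tau<1$. When $\tau=1$ we have $W(T)=\varepsilon$, and Theorem 1(a) uses at most $T$ boxes.

For (c), keep the same $Y$ and $y^1$, fix $0<\kappa<\beta$, and draw one uniform index $i$. Put
$$v(y)=h\,(y_i/R-1),\qquad h=\min\{\Delta,\ \varepsilon R/(\beta+\kappa)\}.$$
Tentatively answer a center $x$ with the point $w_j=(x_j-\beta)_+$, $j=1,\dots,n$, and the value $-h$. This answer does not depend on $i$, and it is valid whenever $x_i\le\kappa$. With probability tending to one as $n\to\infty$, every center and the output have $i$th coordinate at most $\kappa$. The gap is then at least $h(1-\kappa/R)$. Conclude as in Lemma 1. Q.E.D.

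The region used here has diameter $\sqrt2R$. Part (c) therefore shows that the bound $2\varepsilon/\lambda$ of [10] has the best possible order among dimension-free guarantees that ignore the prices.

## 5. Application: varying sizes and tolerances

Now let the schedule $(\beta_t,\varepsilon_t)$ be arbitrary, and write $\lambda_t=\beta_t/R$. For a target accuracy $\eta>0$, define the *worth* of box $t$ as
$$s_t=\begin{cases}\min\{1,\ \lambda_t^{2/3},\ (\lambda_t\eta/\varepsilon_t)^2\}&\text{if }\varepsilon_t\le\eta,\\ 0&\text{otherwise.}\end{cases}$$
A quotient with denominator $\varepsilon_t=0$ is read as $+\infty$. Let $S=\sum_{t\le T}s_t$. The total worth controls the error from both sides, whatever the order of the boxes.

**Theorem 3:** *In the setting of section 4, for every schedule and every $0<\eta\le\Delta$,*
$$\eta(1-S)\le E(T)\le\eta+\Delta\exp(1-S).$$

**Proof:** For the upper bound, ignore the boxes with $\varepsilon_t>\eta$. Run the method of section 2 on the remaining $N$ boxes, with
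$$A_1=\frac{R^2}{2\Delta},\qquad\tau_t=\min\big\{1,\max\{\varepsilon_t/\eta,\ \lambda_t^{2/3}\}\big\}.$$
Then $\varepsilon_t\le\eta\tau_t$, $\tau_t\ge s_t$ and $\gamma_t^2/R^2=\lambda_t^2/\tau_t^2\ge s_t$. A zero price vector gives an $\eta$-optimal point. Otherwise (2.3) and (2.4) give
$$2A_{N+1}e_{N+1}\le R^2\Big(2-\sum_{t\in L}s_t\Big)\le R^2\exp\Big(1-\sum_{t\in L}s_t\Big),\qquad A_{N+1}\ge A_1\exp\Big(\sum_{t\notin L}s_t\Big).$$
Hence $e_{N+1}\le\Delta\exp(1-S)$.

For the lower bound we may assume $S<1$. In Lemma 1 take $h_0=\eta$ and $\gamma_t$ slightly larger than $R\sqrt{s_t}$, so that $\sum_t\gamma_t^2<R^2$. Since $h_{t-1}\le\eta$ and $s_t<1$, there are three cases.

- If $\varepsilon_t>\eta$, then $h_t=h_{t-1}$.
- If $s_t=(\lambda_t\eta/\varepsilon_t)^2$, then $\beta_t/\gamma_t\le\varepsilon_t/\eta$, and again $h_t=h_{t-1}$.
- If $s_t=\lambda_t^{2/3}$, then $\beta_t/\gamma_t\le s_t$, and $h_t\ge(1-s_t)h_{t-1}$.

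Therefore $h_T\ge\eta\prod_t(1-s_t)\ge\eta(1-S)$. Q.E.D.

For an infinite schedule the two bounds meet.

**Corollary:** *For every infinite schedule,*
$$\sup_{R,\Delta}\ \lim_{T\to\infty}E(T)=\inf\Big\{\eta>0:\ \sum_{t:\,\varepsilon_t\le\eta}\min\big\{1,\ \beta_t^{2/3},\ (\beta_t/\varepsilon_t)^2\big\}=\infty\Big\},$$
*where the infimum of the empty set is $+\infty$.*

**Proof:** The limit exists because $E(T)$ is nonincreasing, and it is at most $\Delta$. For fixed $R$ and $\eta$, the terms of the series are within constant factors of the $s_t$. If the series diverges at $\eta$, Theorem 3 gives $\lim E(T)\le\eta$ for all $R$ and $\Delta$. If it converges, then $\sum_{t\ge1}s_t\to0$ as $R\to\infty$, by dominated convergence. Taking $\Delta=\eta$ shows that the supremum is at least $\eta$. Q.E.D.

For example, with $\beta_t=t^{-1/2}$, any tolerances tending to zero allow every positive accuracy to be reached. This is so even if the ratio $\varepsilon_t/\beta_t$, which governs the bound of [10], tends to infinity. With $\beta_t=t^{-b}$ and $\varepsilon_t=t^{-a}$, where $a>0$ and $b\ge0$, the limiting error in the corollary is zero exactly when $b\le3/2$ and $b\le a+1/2$.

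## 6. Application: a fixed feasible region

The count $\lceil1/\lambda^2\rceil$ is a worst case over all regions. We now fix a compact convex $Y$ of diameter $\delta$ and return to constant $\beta$ and $\varepsilon$. For $C\subseteq Y$, let $Q(C,r)$ be the largest number of points of $C$ whose mutual $\ell_\infty$ distances are at least $r$.

The compactness argument in [10] for $\varepsilon=0$ bounds the number of boxes by a packing number of this kind. With prices, its logarithm is what matters. The method below resembles the center of gravity method, with Lemma 2 in the role of Grünbaum's inequality [7]. Related bounds for first-order methods, in terms of fat-shattering dimension, appear in [2].

**Theorem 4:** *Put $Q=Q(Y,\beta/4)$ and $J=\lceil\log_{3/2}(2Q)\rceil$.*

*(a) A deterministic method using priced solutions finds an $\varepsilon$-optimal point for every upper semi-continuous concave $v$ on $Y$ with at most $1+20J\ln(3Q)=O(\ln^2(2Q))$ boxes.*

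*(b) If a deterministic method with $T$ boxes centered in $Y$ does this for every such $v$, with no bound on the initial gap, then*
$$T>\frac{\ln Q(Y,4\beta)}{\ln(2n+1)}-2.$$

Let $\theta=1/(2J)$ and $r_j=(1-\theta)^j\beta/2$ for $0\le j\le J$, so that $\beta/4\le r_j\le\beta/2$. Define
$$\Phi(C)=\sum_{j=0}^J(2/3)^jQ(C,r_j).$$
For nonempty $C\subseteq Y$ we have $1\le\Phi(C)\le3Q$.

**Lemma 2:** *Every nonempty convex $C\subseteq Y$ contains a point $x$ such that, whenever $\|g\|_1=1$, the set $C'=\{y\in C:g\cdot(y-x)>\beta\}$ satisfies $\Phi(C')\le(1-\theta/10)\Phi(C)$.*

**Proof:** Let $X_j\subseteq C$ be a largest $r_j$-separated set. Give each point of $X_j$ the mass $(2/3)^j/\Phi(C)$, adding masses where points coincide. This defines a probability measure $\pi$. Let $x\in C$ be its mean.

Given $g$, the function $\xi(y)=g\cdot(y-x)$ has mean zero and is 1-Lipschitz for the $\ell_\infty$ norm. Put $p=\pi\{\xi\le\beta/2\}$. The points of $X_j$ with $\xi\le\beta/2$ can be added to any $r_j$-separated subset of $C'$. Hence $\Phi(C')\le(1-p)\Phi(C)$, and it remains to show that $p\ge\theta/10$.

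Suppose that $p<\theta/10$. Let $b$ minimize $\xi$ on the support of $\pi$, and write $\xi(b)=-D$. Since $\xi$ has mean zero,
$$(1-p)\beta/2\le\int\xi_+\,d\pi\le pD.$$
In particular $\beta/2\le2pD$. By Markov's inequality the slab $Z=\{0<\xi\le8pD\}$ has $\pi(Z)\ge1-p-1/8\ge3/4$.

For $j<J$, consider the images of $X_j\cap Z$ under the two maps
$$y\mapsto(1-\theta)y+\theta x,\qquad y\mapsto(1-\theta)y+\theta b.$$
Each image lies in $C$ and is $r_{j+1}$-separated. On the first, $\xi>0$. On the second,
$$\xi\le8pD-\theta D\le-2pD\le-\beta/2.$$
Thus $Q(C,r_{j+1})\ge2|X_j\cap Z|$. Summing, and using $(2/3)^JQ\le1/2$, we obtain
$$\Phi(C)\ge1+\frac43\sum_{j<J}(2/3)^j|X_j\cap Z|\ge1+\frac43\Big(\frac34\Phi(C)-\frac12\Big)>\Phi(C),$$
a contradiction. Q.E.D.

**Proof of Theorem 4:** For (a), start with $C_1=Y$. Center box $t$ at the point $x^t$ that Lemma 2 gives for $C_t$, and put
$$C_{t+1}=\{y\in C_t:\ g^t\cdot(y-x^t)>\beta\|g^t\|_1\}.$$
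Stop when this convex set is empty, as it is when $g^t=0$. By (2.1), every point removed at step $t$ has value at most $v(w^t)+\varepsilon$. At termination the best $w^t$ is therefore $\varepsilon$-optimal. If $C_{N+1}$ is nonempty, then $1\le3Q\exp(-N/(20J))$, which gives the stated count.

For (b), suppose that $Y$ contains $(2n+1)^{T+2}$ points that are $4\beta$-separated. Call them candidates. Treat $y^1$ as an additional center $x^0$, and the output as an additional center $x^{T+1}$.

At most one candidate is at distance less than $2\beta$ from $x^t$. Every other candidate satisfies one of the $2n$ inequalities $\pm(y_i-x^t_i)\ge2\beta$. Choose the one satisfied by the most remaining candidates, write it as $\ell_t(y)\ge2\beta$, and keep only those candidates. Out of $m\ge2n+1$ candidates, at least $(m-1)/(2n)\ge m/(2n+1)$ are kept. Some candidate therefore survives all $T+2$ rounds.

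Put
$$f_t=c_t(2\beta-\ell_t),\qquad c_{t+1}=\frac{\beta c_t}{2\beta+\delta},\qquad v=-\max_{0\le t\le T+1}f_t,$$
where $c_0>0$. On box $t$ we have $f_t\ge\beta c_t$, whereas $f_s\le\beta c_t$ on $Y$ for all $s>t$. Hence $-\max_{s\le t}f_s$ majorizes $v$ and agrees with it on the feasible part of box $t$. An exact priced solution for this function is a valid answer for $v$, and it does not depend on later centers.

The surviving candidate has $v\ge0$, while $v(x^{T+1})\le-2\beta c_{T+1}$. For large $c_0$ the output is not $\varepsilon$-optimal. Q.E.D.

## 7. Conclusion

The factor $1/\lambda$ in the BOXSTEP theorem disappears when the prices of the box constraints are used to place the next box. One parameter $\tau$ then governs the exchange between accuracy and the number of boxes. In the worst case over dimensions, no method with feasible centers can improve this exchange by more than a factor of two in the number of boxes. Four questions remain.

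**The factor of two:** Theorem 2 is exact at accuracy $\varepsilon$. We do not know the exact value of $E(T)$ for all smaller budgets.

**Finite schedules:** Theorem 3 shows that a total worth of order one is necessary for accuracy of order $\eta$, and that $1+\ln(\Delta/\eta)$ is sufficient. For general schedules this logarithmic gap is open.

**Fixed regions:** The bounds of Theorem 4 differ by a square, a factor logarithmic in $n$, and a constant change of scale. We also have no efficient way to compute the centers of Lemma 2.

**Computation:** We have counted boxes, not the cuts generated within them, and we report no experiments. The effect of the new placement rule on running times in decomposition remains to be measured.
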